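# Finite-Memory Nash Equilibria with a Shared Hidden State: The First Observations Cannot Be Forgotten

Claude

*Autonomous unpublished manuscript*

## Abstract

A single agent tracking a mixing hidden Markov state needs only a logarithmic window of recent observations. When several agents watch one state through private sensors, each must also forecast the forecasts of the others, and it has been unclear whether any bounded memory supports an approximate Nash equilibrium. Existing guarantees use special payoffs, independent states, or shared information. We settle the question for an exogenous mixing chain, with any number of players and arbitrary finite payoffs and sensors. i) An $\varepsilon$-Nash equilibrium exists, for all horizons at once, in which each player stores $O(\varepsilon^{-2})$ observations: a block of the *first* ones and a block of the latest ones. ii) The first block is indispensable. In a two-player game with nine states and exact filter stability, every sufficiently accurate equilibrium stays correlated with the very first observation forever, so no sliding window of observations suffices. iii) Polynomially many stored observations are necessary in the worst case. By contrast, sliding windows do suffice for coarse correlated equilibria and for zero-sum games.

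## 1 Introduction

Many strategic problems involve agents who privately observe a common, changing environment. Firms set prices from noisy readings of demand, and transmitters choose channels from local measurements. An agent's best action depends on what the others believe, on what they believe about each other, and so on. This infinite regress was highlighted by Townsend (1983), and it arises even when actions have no effect on the signals (Woodford, 2003).

For one agent, long histories can be handled by *filter stability*: old observations have little effect on the current belief. A recent window, called a *superstate*, can then replace the history (Kara and Yüksel, 2023; Anjarlekar et al., 2025). Huang et al. (2026) combine a point-wise form of this approximation with restart sampling. In their analysis, the reset part of the kernel cancels in comparisons, which gives geometric mixing, and a domination of measures gives a square-root contraction in $L^2$.

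For games, the available finite-memory theory has two limitations:

1) Results for a shared state and private signals rely on linear-Gaussian models or contractive best responses (Nimark, 2017; Huo and Takayama, 2025).

2) Algorithms for broader payoff classes rely on information sharing (Liu and Zhang, 2023) or on an independent state for each player (Jordan and Kamgarpour, 2026). Both restrictions cut off the regress.

To our knowledge, the following question has remained open.

> **(Q)**: When players privately observe a shared mixing Markov chain and have arbitrary payoffs, do approximate Nash equilibria with bounded memory exist? If so, is a window of recent observations enough?

Two obstacles separate (Q) from the single-agent case.

- **Old signals matter strategically.** If an opponent uses $\ell$ observations, my observation from $\ell+1$ steps ago helps me predict the opponent's action, even when it says nothing about the current state.
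- **Equilibria need not converge.** Lengthening the window only moves its left edge, and the equilibria of the truncated game may follow that edge.

We apply the restart and superstate ideas to the hidden chain *conditioned on one player's observations*. The answers to (Q) are yes and no, respectively.

- **Anchored superstates suffice (Theorem 1).** We solve one finite surrogate game, find a time at which its equilibrium is insensitive to the hidden state, and discard all excess history at that point.
- **The anchor is necessary (Theorem 2), and so is polynomial length (Theorem 3).** Both lower bounds use two players and nine states.
- **Sliding windows suffice for weaker goals (Theorem 4).** Policy mirror descent with growing windows gives coarse correlated equilibria, and Nash equilibria in two-player zero-sum games.

The table summarizes the number of stored observations for a fixed mixing constant, where $\mathsf A$ is the total number of actions.

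| Goal | Sliding window | Anchored window |
|---|---|---|
| Single-agent optimality | $O(\log(1/\varepsilon))$, known | not needed |
| Coarse correlated or zero-sum equilibrium | $\widetilde O(\varepsilon^{-2})$ | not needed |
| General-sum Nash equilibrium | no length suffices | $O(\mathsf A\varepsilon^{-2})$, and $(\mathsf A/\varepsilon)^{\Omega(1)}$ in the worst case |

## 2 Related Work

**1) Finite Memory in Partially Observable Games.** Jordan and Kamgarpour (2026) learn finite-window equilibria in potential games with decoupled dynamics. Sang and Maheshwari (2026) study the Nash gap caused by truncating common and private information. Chatterjee et al. (2026) approximate long-run values under a Doeblin condition when signals are public. These works allow controlled dynamics, which our positive results do not. Our lower bounds apply to every model class containing ours. They show that truncation guarantees for a shared state need more than stability of the state filter.

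**2) Higher-Order Beliefs.** Rubinstein (1989) showed that remote levels of belief can determine play. Hellman (2014) and Simon and Tomkowicz (2018) constructed Bayesian games on uncountable type spaces without measurable approximate equilibria. These are the closest negative results we know. Here the information comes from a finite, strictly positive Markov chain. Every stage has an equilibrium, and the obstruction concerns what it must remember.

**3) Techniques.** Minorization of a conditioned hidden chain is classical (Cappé et al., 2005, Ch. 4). Our influence bound is a Markov analogue of the principle that few variables can be pivotal (Al-Najjar and Smorodinsky, 2000). The map without approximate fixed points follows the idea of Lin and Sternfeld (1985) and the path constructions of Hirsch et al. (1989). Encoding fixed points by quadratic imitation payoffs is also standard (McLennan and Tourky, 2006; Babichenko, 2016). Keeping the first and latest tokens is used empirically in language models (Xiao et al., 2024). The new steps here are the splicing of an equilibrium and the realization of such a map through two players' conditional expectations.

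## 3 Problem Statement and Preliminaries

**1) Game Model.** There are $n$ players, and all sets are finite. The state is a Markov chain with $S_0\sim\mathcal D$ and kernel $P$. Given the states, the vectors $O_t=(O^1_t,\dots,O^n_t)\sim\Phi(\cdot\mid S_t)$ are independent over time. Their components may be arbitrarily correlated.

Player $i$ sees $O^i_t$, chooses $A^i_t\in\mathcal A^i$, and earns $r^i(S_t,A_t)\in[0,1]$. A policy may use the time, the player's own observations and past actions, and independent private randomness. **Actions affect neither states nor observations.** In particular, rewards and opponents' actions are not observed.

**2) Nash Gap.** For a profile $\pi$, define
$$
\mathrm{Gap}_t(\pi)=\max_i\max_{\phi}\ \mathbb E\big[r^i(S_t,\phi(O^i_{0:t}),A^{-i}_t)-r^i(S_t,A_t)\big],
$$
where the deviation $\phi$ may use the entire private history. A deviator can optimize each stage separately. Hence $\sup_t\mathrm{Gap}_t\le\varepsilon$ gives an $\varepsilon$-Nash equilibrium for every horizon average and every normalized discounted payoff. Conversely, if $\mathrm{Gap}_t>\varepsilon$ for all large $t$, the best deviation gain in the long-run average is at least $\varepsilon/n$.

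**3) Superstates.** A *sliding* superstate of length $\ell$ is $O^i_{t-\ell+1:t}$. For $1\le k\le L\le t$, the *anchored* superstate is
$$
B^i_t=\big(O^i_{0:k-1},\ O^i_{t-L+k:t}\big).
$$
It has $L+1$ entries and can be maintained online. The *surrogate game* $\mathcal G_L$ is the finite Bayesian game played at stage $L$, with types $O^i_{0:L}$. We write $\mathsf A=\sum_i|\mathcal A^i|$.

## 4 Theory and Algorithm Design for Equilibria via Anchored Superstates

### 4.1 A Point-wise Conditional Restart Property

**Assumption 1 (Mixing).** For some $\rho\in(0,1)$, we have $P(s'\mid s)\ge\rho P(s'\mid\bar s)$ for all $s,\bar s,s'$.

Every strictly positive transition matrix satisfies this assumption. The sensors are unrestricted.

**Lemma 1 (Conditional Restarts).** *Under Assumption 1, condition on any sequence $O^i_{0:t}$ of positive probability. Then $S_{0:t}$ is a Markov chain with kernels*
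$$
P_u(\cdot\mid s)=\rho\,\nu_u+(1-\rho)P'_u(\cdot\mid s),\qquad 1\le u\le t,
$$
*where the law $\nu_u$ and the kernel $P_u'$ depend only on $O^i_{u:t}$. Thus $d$ steps contract total variation by $(1-\rho)^d$. Moreover, any function of $S_{0:u}$ and any function of $S_{u+d:t}$ have conditional correlation at most $(1-\rho)^{d/2}$ in absolute value.*

The total variation bound is point-wise filter stability. The correlation bound adapts the restart argument of Huang et al. (2026), and it is the one needed for Nash equilibria. Appendix A has the proof.

### 4.2 Equilibrium Construction through the Surrogate Game

Fix a Nash equilibrium $\sigma$ of $\mathcal G_L$. Under $\sigma$, for $a\in\mathcal A^i$ and $1\le k\le L$, set
$$
\begin{aligned}
g^i_a&=\mathbb E\big[r^i(S_L,a,A_L^{-i})-r^i(S_L,A_L)\mid S_{0:L},O^i_{0:L}\big],\\
m^i_{a,k}&=\mathbb E[g^i_a\mid S_{k-1},S_k,O^i_{0:L}]-\mathbb E[g^i_a\mid O^i_{0:L}],\\
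I_k&=\sum_i\sum_{a\in\mathcal A^i}\mathbb E\,(m^i_{a,k})^2 .
\end{aligned}
$$
The influence $I_k$ measures how much revealing the $k$-th transition changes the players' incentives.

> **Algorithm 1: Anchored Equilibrium.**
> 1. Compute a Nash equilibrium $\sigma$ of $\mathcal G_L$.
> 2. Choose $k\in\{1,\dots,L\}$ minimizing $I_k$.
> 3. At each stage $t<L$, play a Nash equilibrium of $\mathcal G_t$.
> 4. At each stage $t\ge L$, player $i$ draws $A^i_t\sim\sigma^i(\cdot\mid B^i_t)$.

**Theorem 1 (Finite-Memory Equilibrium).** *Under Assumption 1, Algorithm 1 satisfies*
$$
\sup_{t\ge0}\mathrm{Gap}_t\le\sqrt{\frac{5\mathsf A}{\rho^3L}} .
$$
*Hence $\lceil5\mathsf A/(\rho^3\varepsilon^2)\rceil+1$ stored observations per player suffice for an $\varepsilon$-Nash equilibrium.*

The bound does not depend on the numbers of states and observations. Its proof, in Appendix B, has two parts.

- **Influence budget.** The influences sum to at most $5\mathsf A/\rho$, whatever $L$ is.
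- **Splicing cost.** Inserting any number of forgotten stages at position $k$ creates a gap of at most $\sqrt{I_k}/\rho$.

The cut is chosen after the equilibrium is fixed, so the equilibrium cannot concentrate on it. The equilibrium may concentrate on the left edge of $\mathcal G_L$. Placing that edge at time $0$ leaves no earlier observations for a deviator to exploit.

### 4.3 Lower Bounds on Memory

**Theorem 2 (The Anchor Is Necessary).** *For every $\rho\in(0,1)$ there is a two-player game with nine states satisfying Assumption 1, with the following properties.*

1. *Each player's belief about $S_t$ is a function of that player's last two observations. Each player's own observations are i.i.d., and $O^1_0$ is independent of $(S_t)_{t\ge1}$.*
2. *There are constants $\varepsilon_0,c_0>0$ and functions $g,\chi$ with $\mathbb E\chi(O^1_0)=0$ such that, for every profile $\pi$ and every $t\ge0$,*
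$$
\mathrm{Gap}_t(\pi)\le\varepsilon_0\quad\Longrightarrow\quad\mathbb E\big[g(A^1_t)\,\chi(O^1_0)\big]\ge c_0 .
$$

**Corollary 1 (Sliding Windows Fail).** *In this game, fix any $\ell$ and any policy of player 2. Then $\mathrm{Gap}_t>\varepsilon_0$ for all large $t$ if player 1 uses either*

*(a) only the last $\ell$ observations, or*

*(b) only the last $\ell$ observations and own actions, giving every action probability at least some fixed $\zeta>0$.*

*The policy may depend on time in both cases.*

Case (b) includes every stationary softmax policy on action–observation superstates. Without the exploration floor, past actions can carry the first observation forward and so serve as an anchor.

**Theorem 3 (Polynomial Length Is Necessary).** *There is an absolute constant $C$ with the following property. For every $L\ge2$, some two-player game with nine states, $\rho=1/2$ and $\mathsf A\le L^C$ has $\mathrm{Gap}_t>L^{-C}$ whenever $t\ge L$ and $A^1_t$ is drawn using only a fixed set of fewer than $L$ observations.*

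The polynomial dependence on $\mathsf A/\varepsilon$ in Theorem 1 therefore cannot be made polylogarithmic. Appendix C proves these three statements.

### 4.4 When Sliding Windows Suffice

For coarse correlated equilibria, the exponential-weights update used by Huang et al. (2026) works if the window grows at each iteration.

> **Algorithm 2: Policy Mirror Descent with Growing Windows.**
> Fix a state $s_*$ and integers $T,\ell_0\ge1$. Start with uniform policies $\pi_0$. For $j=0,\dots,T-1$ and each player $i$:
> 1. Consider $(j+1)\ell_0+1$ stages with initial law $P(\cdot\mid s_*)$. Let $\widehat Q^i_j(B,a)$ be the expected last-stage reward of $a$ against $\pi^{-i}_j$, given own observations $B$.
> 2. Set $\pi^i_{j+1}(a\mid B)\propto\pi^i_j(a\mid B)e^{\kappa_i\widehat Q^i_j(B,a)}$, where $\kappa_i=\sqrt{8\log|\mathcal A^i|/T}$. The policy $\pi_j$ reads only the last $j\ell_0+1$ observations.

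**Theorem 4 (Coarse Correlated and Zero-Sum Equilibria).** *Under Assumption 1, for every $t>T\ell_0$, player $i$ and deviation $\phi$,*
$$
\frac1T\sum_{j<T}\mathbb E_{\pi_j}\big[r^i(S_t,\phi(O^i_{0:t}),A^{-i}_t)-r^i(S_t,A_t)\big]\le\underbrace{\sqrt{\frac{\log|\mathcal A^i|}{2T}}}_{\text{optimization}}+\underbrace{2(1-\rho)^{\ell_0}}_{\text{truncation}} .
$$
*In a two-player constant-sum game, the averaged policies have Nash gap at most the sum of the two bounds.*

A sliding window of length $O(\rho^{-1}\varepsilon^{-2}\log\mathsf A\,\log(1/\varepsilon))$ thus suffices for these goals. At earlier stages the window contains the whole history, so an exact equilibrium can be played. The proof is in Appendix D.

## 5 Conclusion

Private observation of a shared mixing chain always permits approximate Nash equilibria with bounded memory. That memory may have to include the beginning of the game, even when the beginning is independent of all current payoffs and states.

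The positive results require exogenous signals, and we claim none for games in which actions affect information. Algorithm 1 solves a game of size exponential in $L$, so its guarantee concerns memory rather than running time. The polynomial degrees in Theorems 1 and 3 are not matched.

# Appendix

## A Proof of the Conditional Restart Property

Let $\beta_u(s')=\mathbb P(O^i_{u:t}=o_{u:t}\mid S_u=s')$ and $\nu(s')=\max_sP(s'\mid s)$. Bayes' rule shows that the conditioned process is Markov. Since $\rho\nu\le P(\cdot\mid s)\le\nu$, its kernels satisfy
$$
P_u(s'\mid s)=\frac{P(s'\mid s)\beta_u(s')}{\sum_{\bar s}P(\bar s\mid s)\beta_u(\bar s)}\ \ge\ \rho\,\frac{\nu(s')\beta_u(s')}{\sum_{\bar s}\nu(\bar s)\beta_u(\bar s)}=:\rho\,\nu_u(s').
$$
This gives the decomposition and the total variation bound.

For any law $\mu$ and function $f$, the reset term contributes only a constant to $P_uf$. Therefore
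$$
\mathrm{Var}_\mu(P_uf)=(1-\rho)^2\,\mathrm{Var}_\mu(P'_uf)\le(1-\rho)^2\,\mathrm{Var}_{\mu P'_u}(f)\le(1-\rho)\,\mathrm{Var}_{\mu P_u}(f).
$$
The first inequality is Jensen's. The second uses $\mu P_u\ge(1-\rho)\mu P'_u$. Iterating $d$ times, and applying the Markov property and Cauchy–Schwarz, gives the correlation bound. ∎

## B Proof of Finite-Memory Equilibrium (Theorem 1)

**Step 1. Influence budget.** Fix $i$ and $a$, and condition on $O^i_{0:L}$. Write $g=g^i_a$ and $m_k=m^i_{a,k}$, with $L^2$ norms taken under this conditional law. Each $m_k$ is a centered function of $(S_{k-1},S_k)$. For $k<k'$, Lemma 1 gives
$$
|\mathbb E\,m_km_{k'}|\le(1-\rho)^{(k'-k-1)/2}\|m_k\|\,\|m_{k'}\|.
$$
Hence
$$
\Big\|\sum_km_k\Big\|^2\le\Big(1+\frac2{1-\sqrt{1-\rho}}\Big)\sum_k\|m_k\|^2\le\frac5\rho\sum_k\|m_k\|^2 .
$$
Since $|g|\le1$, we also have $\sum_k\|m_k\|^2=\mathbb E[g\sum_km_k]\le\|\sum_km_k\|$. Together these give $\sum_k\|m_k\|^2\le5/\rho$. Averaging over observations and summing over $i,a$ yields
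$$
\min_kI_k\le\frac{5\mathsf A}{\rho L}.\tag{1}
$$

**Step 2. Splicing is a local change of measure.** The gap is zero for $t\le L$, so let $t>L$. Reveal the discarded states $S_{k:t-L+k-1}$ to the deviator, which can only increase the gain. Given those states, the discarded observations are independent of all retained variables and can be ignored.

Condition on the discarded states, and let $\alpha$ and $\omega$ be the first and last of them. Relabel the retained times as $0,\dots,L$. By the Markov property, the retained states and observations have density
$$
w=\frac{P(\alpha\mid s_{k-1})}{(\mathcal DP^k)(\alpha)}\cdot\frac{P(s_k\mid\omega)}{P(s_k\mid s_{k-1})}
$$
with respect to their law in $\mathcal G_L$. Assumption 1 ensures absolute continuity and bounds each factor by $1/\rho$. Since $\mathbb Ew=1$, it follows that $\mathbb Ew^2\le\rho^{-2}$.

**Step 3. Bound the gain.** Under this conditioning, a deviation is a function $\phi$ of the retained observations $O^i_{0:L}$. With expectations taken in $\mathcal G_L$, its gain is
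$$
\mathbb E[w\,g^i_\phi]=\mathbb E\big[w\,\mathbb E[g^i_\phi\mid O^i_{0:L}]\big]+\mathbb E[w\,m^i_{\phi,k}],
$$
because $w$ depends only on $(S_{k-1},S_k)$. The first term is nonpositive, since $\sigma$ is an equilibrium and $w\ge0$. By Cauchy–Schwarz, the second is at most
$$
\rho^{-1}\Big(\sum_a\mathbb E\,(m^i_{a,k})^2\Big)^{1/2}\le\frac{\sqrt{I_k}}{\rho}.
$$
Average over the discarded states and apply (1). ∎

## C Proof of the Lower Bounds

We build a game whose approximate equilibria encode approximate fixed points of a map on sequences. The sequences are indexed by the age of an observation. The map has no approximate fixed point unless it runs into the beginning of time.

### C.1 Preliminaries

On $\{1,2,3\}$ with the uniform law, define
$$
\chi=\sqrt{3/14}\,(1,2,-3),\qquad\psi=(5,-4,-1)/\sqrt{14}.
$$
These functions are centered and orthonormal, and $\chi^2,\psi^2<2$. The moments $\kappa_1=\mathbb E\chi^3$, $\kappa_2=\mathbb E\chi^2\psi$ and $\kappa_3=\mathbb E\chi\psi^2$ are nonzero, being positive multiples of $-18$, $-20$ and $54$.

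For $0<\theta\le1/12$, let $X_0,Y_0,X_1,Y_1,\dots$ be the Markov chain with $X_0$ uniform and
$$
\mathbb P(Y_u=y\mid X_u=x)=\frac{1+\theta\chi(x)\chi(y)}3,\qquad
\mathbb P(X_{u+1}=x\mid Y_u=y)=\frac{1+2\theta\psi(y)\psi(x)}3 .
$$
Set $S_t=(X_t,Y_t)$, $O^1_t=X_t$ and $O^2_t=Y_t$. Assumption 1 holds with $\rho=(1-4\theta)/(1+4\theta)\ge1/2$, which tends to $1$ as $\theta\to0$.

Since $\chi\perp\psi$, both two-step kernels are uniform. Each player's observations are therefore i.i.d. uniform. The rest of part 1 of Theorem 2 follows from the Markov property.

Fix $t$. Let $\mathcal H^1$ and $\mathcal H^2$ be the $L^2$ spaces of functions of $X_{0:t}$ and of $Y_{0:t}$. They do not depend on $\theta$. Let $Kf=\mathbb E[f\mid Y_{0:t}]$, so that $K^*$ is conditional expectation given $X_{0:t}$. Let $\Pi$ send a function to its mean. Define
$$
K_\chi f=\sum_{u=0}^t\langle f,\chi(X_u)\rangle\chi(Y_u),\qquad
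K_\psi f=\sum_{u=1}^t\langle f,\psi(X_u)\rangle\psi(Y_{u-1}),\qquad K_1=K_\chi+2K_\psi .
$$

**Lemma 2.** *For every $t$, $\|K-\Pi-\theta K_1\|\le144\theta^2$.*

*Proof.* The joint density with respect to the uniform law is $\prod_e(1+\xi_e(X)\xi'_e(Y))$, where $e$ ranges over the links of the chain. The factors $\xi_e,\xi_e'$ are $\sqrt\theta\chi$ or $\sqrt{2\theta}\psi$, evaluated at the two ends of $e$. Expanding over sets $E$ of links,
$$
\langle Kf,g\rangle=\sum_E\langle f,\xi_E\rangle\langle g,\xi'_E\rangle,\qquad\xi_E=\prod_{e\in E}\xi_e,\quad \xi'_E=\prod_{e\in E}\xi'_e .
$$
The terms with $|E|\le1$ give $\Pi+\theta K_1$.

Write $f=\sum_Vf_V$ for the orthogonal (Hoeffding) decomposition over sets $V$ of coordinates. If $E$ touches exactly the $X$-coordinates in $V$, then $\xi_E$ is a multiple of a product over $V$ of the centered functions $\chi$, $\psi$, $\chi\psi$. Hence $\langle f,\xi_E\rangle=\langle f_V,\xi_E\rangle$.

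There are at most $3^{|V|}$ such sets $E$. Each has $|E|\ge|V|$ and $\|\xi_E\|^2\le(4\theta)^{|E|}$. Thus
$$
\sum_{|E|\ge2}\langle f,\xi_E\rangle^2\le\sum_V3^{|V|}(4\theta)^{\max\{2,|V|\}}\|f_V\|^2\le144\theta^2\|f\|^2 .
$$
The same bound holds for $g$, and Cauchy–Schwarz finishes the proof. ∎

### C.2 A Map without Approximate Fixed Points

Consider finitely supported nonnegative sequences $u=(u_k)_{k\ge0}$. Let $e_0=(1,0,\dots)$. For real $x\ge0$, define the unit-mass pulse $p(x)_k=(1-|k-x|)^+$. Set
$$
R(u)_k=\Big(u_k-\sum_{j:|j-k|\ge2}u_j\Big)^+ .
$$
Two positive entries of $R(u)$ at distance at least two would force both $u_j>u_k$ and $u_k>u_j$. Hence $R(u)=b\,p(x)$ for some mass $b\ge0$ and position $x\ge0$. The map $R$ fixes every such multiple of a pulse. Each entry of $R$ is 1-Lipschitz in $\ell^1$, so
$$
\|R(u)-R(u')\|_1\le4\|u-u'\|_1 .
$$

Let $\lambda(b)=\min\{1,2b\}$, and let $d(b)$ be $4b-3$ clipped to $[-1,1]$. Define
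$$
F(u)=G(b,x):=\lambda(b)\,p\big((x+d(b))^+\big)+(1-\lambda(b))\,e_0 .
$$
A full pulse moves one step toward the past. A weak pulse retreats and loses mass to $e_0$. The sequence $F(u)$ has mass one and at most three nonzero entries.

**Lemma 3.** *There is $c>0$ such that $\|F(u)-u\|_1\ge c$ for all $u$. If $u$ is supported on $\{0,\dots,t\}$, then $\sum_{k>t}F(u)_k\le2u_t$.*

*Proof.* Let $D(b,x)=\|R(G(b,x))-b\,p(x)\|_1$. We check that $D>0$ everywhere.

- If $b\ge1/2$, then $R(G)=G$ has mass one. So $D=0$ would force $b=1$. But then $G=p(x+1)\ne p(x)$.
- If $b=0$, or if $b<1/2$ and $x\le1$, then $R(G)=e_0$, whose mass differs from $b$.
- If $0<b<1/2$ and $x>1$, then $d(b)=-1$. So $G$ and $R(G)$ vanish at index $\lceil x\rceil$, where $b\,p(x)$ is positive.

The function $D$ is continuous, is at least $1$ for $b\ge2$, and is 1-periodic in $x$ for $x\ge3$. By compactness, $\inf D>0$. The first claim follows from $D\le4\|F(u)-u\|_1$.

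For the second claim, assume $b>0$, so that $x\le t$. The mass beyond $t$ is then at most $2b\,(x+1-t)^+=2R(u)_t\le2u_t$. ∎

### C.3 Computing with Conditional Expectations

A *circuit* has an input $v_0=f\in\mathcal H^1$, owned by player 1, and finitely many further variables, each owned by one player. An *expression* of a player is a bounded Lipschitz function of that player's current observation and variables. Each new variable has the form
$$
v_j=\mathbb E[h_j\mid\text{its owner's observations}],
$$
where $h_j$ is an expression of the *other* player in earlier variables. The description of a circuit does not depend on $t$. Each $v_j$ with $j\ge1$ is bounded, so it can itself be used as an expression.

Consider a family of maps $f\mapsto\Psi_t(f)\in\mathcal H^i$ with uniformly bounded $L^2$ norm. Call it *computable* if, for every $\delta>0$ and all sufficiently small $\theta$, some circuit has an expression of player $i$ within $\delta$ of $\Psi_t(f)$ in $L^2$, for all $t$ and $f$.

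We encode a sequence $z\in\mathbb R^{\{0,\dots,t\}}$ isometrically as
$$
\chi[z]=\sum_{k=0}^tz_k\,\chi(X_{t-k}),
$$
and a scalar as a constant function. A sequence or scalar is computable if its encoding is. Products and powers of sequences are entrywise. Let $(Uz)_k=z_{k-1}$ and $(U^*z)_k=z_{k+1}$, where entries outside $\{0,\dots,t\}$ are zero. Write $\mathrm{clip}_M$ for clipping to $[-M,M]$.

**Lemma 4.** *Computability is preserved by linear combinations, uniform limits, and the operators $\Pi,K_\chi,K_\psi,K_\chi^*,K_\psi^*$. It is preserved by products of two maps of the same player that are uniformly bounded in $L^8$. If sequences $z,w$ are computable, so are $zw$, $Uz^4$, $U^*z^4$ and the scalar $\|z\|_2^2$.*

*Proof.* Linear combinations and limits are immediate.

*Operators.* The operator $K$ preserves constants and means, so Lemma 2 gives, in operator norm,
$$
K^*K=\Pi+O(\theta^2),\qquad K\,\frac{I-K^*K}{\theta}=K_1+O(\theta).
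$$
Thus three new variables approximate $K_1$, and the result is itself a variable. The same holds for $K_1^*$. Since $K_1K_1^*K_1=K_\chi+8K_\psi$, linear combinations give $K_\chi$ and $K_\psi$, and likewise their adjoints.

*Products.* Multiply the approximating expressions after applying $\mathrm{clip}_M$. We have $|\Psi-\mathrm{clip}_M\Psi|\le\Psi^2/M$. By Hölder's inequality, input error $\delta$ therefore gives output error $2M\delta+O(1/M)$. Choose $M$ large and then $\delta$ small.

*Sequences.* Every factor below is a linear combination of independent copies of $\chi$ or of $\psi$. Its $L^8$ norm is at most a constant times its $L^2$ norm, by Hoeffding's inequality. Products involving two distinct coordinates are orthogonal to all functions of a single coordinate. Hence
$$
\begin{aligned}
K_\chi^*K_\chi\big(\chi[z]\chi[w]\big)&=\kappa_1\,\chi[zw],\\
K_\chi^*\Big(\big(K_\psi(\chi[z]^2)\big)^2\Big)&=\kappa_2^2\kappa_3\,\chi[Uz^4],\\
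K_\chi^*K_\chi\Big(\big(K_\psi^*((K_\chi\chi[z])^2)\big)^2\Big)&=\kappa_2^2\kappa_3\,\chi[U^*z^4],\\
\Pi(\chi[z]^2)&=\|z\|_2^2 .
\end{aligned}
$$
The constants are nonzero, which proves the last claim. ∎

**Lemma 5.** *Fix $\tau>0$. Set $z_k=\langle\mathrm{clip}_2f,\chi(X_{t-k})\rangle$ and $u=(z-\tau)^+$. Then the truncated sequence $F(u)_{0:t}$ is computable.*

*Proof.* **Step 1. Threshold.** The sequence $z$ is computable because $\chi[z]=K_\chi^*K_\chi\,\mathrm{clip}_2f$, and $\|z\|_2\le2$. Write $(x-\tau)^+=x\varphi(x)$ with $\varphi$ continuous. Approximating $\varphi$ uniformly on $[-2,2]$ by polynomials shows that $u$ is computable. It has at most $4/\tau^2$ nonzero entries.

**Step 2. Local rules.** Call a family of nonnegative sequences *sparse* if its entries and support sizes are uniformly bounded. Apply a continuous function entrywise to finitely many sparse computable sequences and nonnegative computable scalars. Suppose the function vanishes when all its sequence arguments vanish.

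The result is computable. Indeed, approximate the function by a polynomial and remove the monomials with no sequence factor. The resulting error is uniformly small and occupies boundedly many entries.

In particular, roots of sparse computable sequences are computable. By Lemma 4, so are their shifts $Uu=(Uu^4)^{1/4}$ and $U^*u$, and their masses $\|u\|_1=\|\sqrt u\|_2^2$.

**Step 3. Assemble $F$.** The sequence $y=R(u)$ is given by the local rule
$$
y_k=(u_{k-1}+2u_k+u_{k+1}-\|u\|_1)^+ .
$$
Let $b_k=\sum_{|j|\le2}y_{k+j}$ and $x_k=\sum_{|j|\le2}j\,y_{k+j}/b_k$. Set
$$
q_k=\lambda(b_k)\big(1-|x_k+d(b_k)|\big)^+,
$$
with $q_k=0$ when $b_k=0$. This rule is continuous, because $q_k\le2b_k$.

Write $y=b\,p(x)$. We claim that $q_k=\lambda(b)(1-|k-x-d(b)|)^+$. This is immediate if the support of $y$ lies in $[k-2,k+2]$. Otherwise $|x-k|\ge2$, and either $b_k=0$ or $|x_k|=2$, so both sides vanish.

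Thus $q_k=F(u)_k$ for $1\le k\le t$, and it remains to compute entry $0$. We have
$$
F(u)_0=1-\lambda(b)+\lambda(b_0)\big(1-(x_0+d(b_0))^+\big)^+,
$$
by the same case distinction. The sequence $F(u)_0\,e_0$ is therefore a local rule in $e_0$, the shifts of $y$, and the scalar $b=\|y\|_1$. The sequence $e_0$ is computable because $\chi[e_0]=\chi(X_t)$. Finally, $F(u)_{0:t}=q-e_0q+F(u)_0\,e_0$. ∎

### C.4 From Circuits to Games

**Lemma 6.** *Let $z'(f)$ be a computable sequence and $\tau>0$. For all sufficiently small $\theta$ there are a finite game, a constant $\varepsilon_0>0$, and a real coordinate $a$ of player 1's action with the following property. If $\mathrm{Gap}_t\le\varepsilon_0$, then $f=\mathbb E[a\mid X_{0:t}]$ satisfies*
$$
\|a-f\|_2\le\tau,\qquad\|f-\chi[z'(f)]\|_2\le\tau .
$$

*Proof.* Take a circuit approximating $\chi[z']$ within $\tau/2$. Since $K_1^*K_1$ fixes $\chi[z']$, the proof of Lemma 4 lets us assume that the output is the last variable $v_J$, owned by player 1. Let $H$ bound all $|h_j|$.

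For each $j=1,\dots,J$, the owner of $v_j$ chooses a number $a_j$ from a grid of mesh $\eta$ in $[-H,H]$. Close the loop by setting $a=a_0:=a_J$. Player $i$ earns
$$
r^i=1-\frac1{4JH^2}\sum_{j\text{ owned by }i}(a_j-h_j)^2\ \in[0,1],
$$
where $h_j$ is evaluated at the opponent's current observation and action coordinates. This is a function of the current state and actions.

Let $\mu_j$ be the conditional mean of $h_j$ given the observations of $v_j$'s owner. Given those observations, $a_j$ and $h_j$ are independent. So $\mathbb E(a_j-h_j)^2$ equals $\mathbb E(a_j-\mu_j)^2$ plus a term that the owner cannot affect. Comparing with the deviation that rounds each $\mu_j$ to the grid gives
$$
\|a_j-\mu_j\|_2^2\le J\eta^2+4JH^2\varepsilon_0=:\delta^2 .
$$
In particular, $\|a-f\|_2\le\delta$.

Run the circuit on input $f$, and let $\Lambda$ be a common Lipschitz constant of the $h_j$. Conditional expectation contracts $L^2$, so
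$$
\|a_j-v_j\|_2\le\delta+\Lambda\sum_{j'<j}\|a_{j'}-v_{j'}\|_2 .
$$
By induction, $\|a_J-v_J\|_2\le(1+\Lambda)^J\delta$. Choose $\eta$ and $\varepsilon_0$ so that $2(1+\Lambda)^J\delta\le\tau/2$. None of these choices depends on $t$. ∎

### C.5 Proof of Theorem 2 and Corollary 1

Take $c$ from Lemma 3 and set $\tau=c/12$. Apply Lemma 6 to the sequence $z'=F(u)_{0:t}$ of Lemma 5, with $\theta$ also small enough for the required $\rho$.

Suppose $\mathrm{Gap}_t\le\varepsilon_0$. Since $\|z'\|_1\le1$, we have $|\chi[z']|\le2$. Clipping therefore leaves $\chi[z']$ unchanged, and
$$
\|z-z'\|_2\le\|\mathrm{clip}_2f-\chi[z']\|_2\le\tau .
$$
It follows that $u=(z-\tau)^+$ vanishes outside the support of $z'$. That support has at most three entries, and $|u_k-z'_k|\le2\tau$ on it. Lemma 3 gives
$$
12\tau=c\le\|F(u)-u\|_1\le6\tau+2u_t .
$$
Hence $u_t\ge3\tau$ and $z_t\ge4\tau$. The observation of age $t$ is $X_0$, so
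$$
\mathbb E[\mathrm{clip}_2(a)\,\chi(X_0)]\ge z_t-\|a-f\|_2\ge3\tau .
$$
This proves Theorem 2 with $g=\mathrm{clip}_2(a)$ and $c_0=3\tau$.

In case (a) of Corollary 1, $A^1_t$ is independent of $X_0$ for $t\ge\ell$, because the $X_u$ are i.i.d. In case (b), the last $\ell$ observation–action pairs form a Markov chain. Its $\ell$-step kernels give every window probability at least $(\zeta/3)^\ell$, so it forgets $X_0$ geometrically fast. In both cases $\mathbb E[g(A_t^1)\chi(X_0)]\to0$, and Theorem 2 applies. ∎

### C.6 Proof of Theorem 3

**Step 1. The game.** Set $\tau=0.01$ and
$$
z_k=\langle\mathrm{clip}_{2L}f,\chi(X_{t-k})\rangle,\qquad z'=e_0+2Uz^4-(Uz^4)^2 .
$$
Thus $z'_0=1$ and $z'_{k+1}=1-(1-z_k^4)^2$ for $k<t$.

This map uses a fixed number of the operations in Lemma 4, and no limits. Since $\|z\|_2\le2L$, all intermediate norms are polynomial in $L$. For one operation to reach accuracy $\delta$, it suffices that its input error, $\theta$ and $1/M$ be suitable fixed powers of $\delta/L$.

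The circuit therefore has $J=O(1)$ variables, with $H,\Lambda\le L^{O(1)}$. In Lemma 6 we can then take $\eta$ and $\varepsilon_0$ to be inverse polynomials in $L$. This gives $\mathsf A\le L^C$ and $\varepsilon_0\ge L^{-C}$ for an absolute constant $C$.

**Step 2. Clipping is inactive.** Suppose $\mathrm{Gap}_t\le L^{-C}$ and player 1 uses fewer than $L$ observations. Then $z$ has fewer than $L$ nonzero entries, and $z'$ has at most $L$.

The function $\mathrm{clip}_{2L}(\chi[z']-z'_k\chi(X_{t-k}))$ is independent of $X_{t-k}$. It lies within $|z_k'|$ of $\mathrm{clip}_{2L}\chi[z']$ in $L^2$. Together with Lemma 6, this gives $|z_k|\le|z'_k|+\tau$.

Starting from $z'_0=1$, induction now shows that $z'_k\in[0,1]$ for all $k$. Hence $|\chi[z']|\le2L$, and so $\|z-z'\|_2\le\tau$.

**Step 3. Every observation is used.** If $z'_k\ge0.99$, then $z_k\in[0.98,1.01]$, and therefore $z'_{k+1}\ge1-0.08^2\ge0.99$. By induction, all $t+1>L$ entries of $z$ are nonzero. This contradicts the support bound in Step 2. ∎

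## D Proof of Policy Update (Theorem 4)

**Step 1. Point-wise truncation.** Fix $t>T\ell_0$ and a private history $O^i_{0:t}$. Let $Q^i_j(a)$ be the true conditional reward of $a$ against $\pi^{-i}_j$. Let $B=O^i_{t-(j+1)\ell_0:t}$. By Assumption 1, $B$ has positive probability in the run used by Algorithm 2.

Both $Q^i_j(a)$ and $\widehat Q^i_j(B,a)$ are expectations of the same $[0,1]$-valued function of $S_{t-j\ell_0:t}$. By Lemma 1, the two conditioned chains have identical kernels inside the window. They differ only in their laws at its first stage, $\ell_0$ steps earlier. Therefore
$$
|Q^i_j(a)-\widehat Q^i_j(B,a)|\le(1-\rho)^{\ell_0}.
$$

**Step 2. Optimization.** At this fixed history, the policies $\pi^i_j$ are the iterates of exponential weights with reward vectors $\widehat Q^i_j\in[0,1]^{\mathcal A^i}$. With the stated step size, their regret against any action is at most $\sqrt{T\log|\mathcal A^i|/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Apply this to the action $\phi(O^i_{0:t})$, replace $\widehat Q$ by $Q$ using Step 1, and average over histories. This proves the displayed bound.

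**Step 3. Constant-sum games.** As in Freund and Schapire (1999), add the two players' inequalities for their best deviations. The on-path rewards sum to a constant. The left side is therefore the sum of the two deviation gains against the averaged policies. Both gains are nonnegative, so each is at most the sum of the two bounds. ∎
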